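# Hidden Batteries in Crowdsourcing: Tight Bounds for Online Dispatch with an Accuracy Guarantee

Claude

*Autonomous unpublished manuscript*

***Abstract*—A crowdsourcing platform for video analytics chooses workers and frame rates to maximize profit under a guarantee on average accuracy. Chen et al. analyze this problem with worker departures given exogenously, although a worker whose battery runs out leaves because of the work it was given. We determine the optimal competitive ratio when each battery is hidden until it is exhausted. In our model, subtasks are divisible and may be declined, frame rates lie in $[1,F]$, and each worker has its own known, concave, nondecreasing curves for accuracy and nonnegative profit. Let $L=\ln F/\ln\ln F$. The optimal randomized ratio is $(\frac12+o(1))L^2$ as $F\to\infty$, and two workers already force it. With arbitrarily many workers, the optimal deterministic ratio is $\Theta(\sqrt F)$. Without the guarantee, a deterministic rule achieves $(1+o(1))L$. The guarantee therefore causes both the square and an exponential gap between deterministic and randomized dispatch.**

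## I. Introduction

Chen et al. [1] study a platform that splits videos into subtasks and sends them to mobile workers. A higher frame rate improves accuracy and consumes proportionally more energy. Their algorithm, LOL, enforces a long-term accuracy guarantee through a Lyapunov queue [2] and handles departures through volatile bandits [3]. They state that its average profit can be made arbitrarily close to the optimum.

Low battery is the cause of departure named in [1], but the sets of available workers there do not depend on the platform's decisions. We ask how much of the optimal profit can be secured once they do. Three obstacles appear.

First, the right frame rate depends on the hidden battery. A nearly empty device should run at a low rate, while a full one should run at a high rate.

Second, the guarantee chains these choices together. Workers running above the accuracy target supply a surplus, which workers running below it consume. The platform must hedge once to obtain the surplus and again to spend it.

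Third, one worker can be a supplier at a high frame rate and a consumer at a low one. Using it as a supplier may destroy the only good consumer before the platform learns that its battery was small.

Existing results do not cover these effects. Hidden budgets alone admit constant ratios in Adwords [6]. An unknown horizon costs at most a logarithmic factor under packing constraints [8]. In neither model does one hidden budget produce the resource that another needs.

For the model of Section II, we prove the following bounds on the optimal competitive ratio, where $L=\ln F/\ln\ln F$.

| Dispatcher | Lower bound | Upper bound |
|---|---|---|
| Randomized (Theorem 1) | $(\frac12-o(1))L^2$ | $(\frac12+o(1))L^2$ |
| Deterministic (Theorem 2) | $(\sqrt F+1)/2$ | $161\sqrt F$ for $F\ge16$ |

The lower bounds hold with all profit and accuracy curves known, so better learning cannot remove them. The upper bounds are independent of the number of workers and of the ranges of profits and accuracies. We also show that if profit may fall to zero as the frame rate rises, no finite ratio exists even for $F=2$.

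## II. System Model

### A. A Motivating Example

Consider one worker who always meets the accuracy target and earns $1+\varepsilon f$ per subtask at frame rate $f$. Its battery suffices to serve all subtasks at rate 1. The frame-rate rule of LOL [1, Eq. (9)] selects $F$, so the worker leaves after a $1/F$ fraction of the subtasks. As $\varepsilon\to0$, the profit falls short of the optimum by a factor $F$.

### B. System Settings and Models

TABLE I. MAIN NOTATION

| Symbol | Meaning |
|---|---|
| $F$ | Largest frame rate |
| $p_n(f)$ | Profit of worker $n$ per unit mass at rate $f$ |
| $s_n(f)$ | Its accuracy at rate $f$ minus the target $A^{min}$ |
| $b_n$ | Its hidden battery, measured in frames |
| $g_n$ | Least $f$ with $s_n(f)\ge0$, or $F$ if there is none |
| $\mathcal N^+,\ \mathcal N^-$ | $\{n:s_n(F)\ge0\}$ and $\{n:s_n(1)<0\}$ |
| $z^+,\ z^-$ | $\max\{z,0\}$ and $\max\{-z,0\}$ |

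**Subtasks:** We use a fluid model of a long horizon. Divisible subtasks arrive at unit speed during $[0,1]$. At each moment the dispatcher splits the arriving mass among pairs $(n,f)$ with $f\in[1,F]$. It may also decline mass, for zero profit and zero surplus. Such an option is needed because all batteries might be empty.

**Workers:** Finitely many workers are present from the start. The known functions $p_n\ge0$ and $s_n$ are continuous, concave and nondecreasing. Serving mass $x$ at $(n,f)$ yields profit $xp_n(f)$ and surplus $xs_n(f)$, and uses energy $xf$. Negative surplus is called *deficit*. Scaling all $s_n$ by one positive constant changes nothing, so accuracies can always be placed in $[0,1]$.

**Batteries:** The values $b_n\in[0,\infty]$ are fixed in advance. Worker $n$ is *live* until the dispatcher attempts to draw more than $b_n$ from it. It is then reported *exhausted* and serves nothing further. The dispatcher receives no other information about $b$.

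### C. Problem Formulation

By concavity, an offline solution needs only one rate per worker:

$$\mathrm{OPT}=\max_{x\ge0,\;f}\ \sum_n x_np_n(f_n)\quad\text{s.t.}\quad \sum_nx_n\le1,\quad x_nf_n\le b_n\ \ \forall n,\quad \sum_nx_ns_n(f_n)\ge0. \tag{1}$$

A dispatcher is *valid* if its total surplus is nonnegative for every $b$. It is *$\rho$-competitive* if its profit $P$ satisfies $\mathbb E[P]\ge\mathrm{OPT}/\rho$ on every instance. Our algorithms are valid on every run. Our randomized lower bounds require validity only in expectation.

## III. Online Algorithm Design

### A. Sweeping the Frame Rates

Both dispatchers use a greedy routine that raises frame rates as it spends a unit budget. Each participating worker has a *gain* $y_n(f)\ge0$ and a *cost* $c_n(f)>0$ per unit mass.

**Algorithm 1: Sweep**

*Input:* a set $U$ of workers, gains, costs and a step $r\ge2$. Each $n\in U$ has an interval $[\alpha_n,\beta_n]$ and an integer $K_n\ge\max\{1,\log_r(\beta_n/\alpha_n)\}$.

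1. Let $u$ be the cost spent so far. For $u\in[(k-1)/K_n,k/K_n)$, worker $n$ offers the rate $h_{n,k}=\min\{\alpha_nr^k,\beta_n\}$.
2. While $u<1$ and $U$ has a live worker, serve the live worker whose offer has the largest ratio $y_n/c_n$.

A *pass* is the special case in which each worker offers one fixed rate $h_n$. If a pass has total gain $Y$, the greedy rule gives

$$y_n(h_n)\le c_n(h_n)\,Y\qquad\text{for every }n\in U\text{ that is live at its end.} \tag{2}$$

### B. Dispatch with Random Roles

Worker $n$ can supply on $[g_n,F]$ and consume on $[1,g_n]$. A longer interval dilutes the budget of a sweep, so we assign the corresponding role with proportionally higher probability. The logarithmic lengths of the two intervals sum to $\ln F$. This is why random roles lose nothing in the leading constant.

For large $F$, set

$$r=\frac{L}{\ln L},\qquad D=\Big\lceil \frac{L}{\sqrt{\ln L}}\Big\rceil,\qquad \delta=L^{-1/2},\qquad H=\log_rF+3D+3,$$

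$$K_n^+=\lceil\log_r(F/g_n)\rceil+D,\qquad K_n^-=\lceil\tfrac12\log_rg_n\rceil+D.$$

Then $K_n^++2K_n^-\le H$.

**Algorithm 2: Random Roles**

1. With probability $\delta$, sweep $\mathcal N^+$ on $[g_n,F]$ with step $r$, counts $K_n^+$, gain $p_n$ and cost 1, and stop.
2. Otherwise, independently make each worker a supplier with probability $K_n^+/H$, a consumer with probability $2K_n^-/H$, and idle with the remaining probability.
3. Sweep the suppliers in $\mathcal N^+$ on $[g_n,F]$ with step $r$, counts $K_n^+$, gain $s_n$ and cost $1/(1-\delta)$. Let $S$ be the total gain.
4. If $S>0$, sweep the consumers in $\mathcal N^-$ on $[1,g_n]$ with step $r^2$, counts $K_n^-$, gain $p_n$ and cost $1/\delta+|s_n|/S$.

Steps 3 and 4 use mass at most $1-\delta$ and $\delta$, respectively. Step 4 incurs deficit at most $S$. The algorithm is therefore valid.

### C. Dispatch with Covered Trades

The deterministic dispatcher initially drains a potential consumer only when another consumer immediately compensates for the loss.

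Let $F\ge16$ and $R=\sqrt F$, and write $\sigma_n=s_n(F)$. Call $n$ *early* if $s_n(2R)\ge0$, and *late* otherwise.

- For early $n$, let $h_n=4R$.
- For late $n\in\mathcal N^+$, let $h_n=\min\{2g_n,F\}$.
- For every late $n$, let $\pi_n=p_n(R)$ and $d_n=-s_n(R)>0$.

An ordered pair $(n,m)$ of late workers, possibly equal, is *covered* if $\sigma_n>0$ and $\sigma_n\pi_m\ge R\pi_nd_m$.

Harvest$(U)$ consists of three passes over $U$, each with cost 9. The first uses rate $h_n$ and gain $p_n$, the second rate $h_n$ and gain $s_n$, and the third rate $F$ and gain $s_n$.

Spend$(U,h,S)$ is a pass over $U$ at rate $h$ with gain $p_n$ and cost $9+4s_n(h)^-/S$. If $S=0$, it omits workers with $s_n(h)<0$ and gives the others cost 9.

**Algorithm 3: Covered Trades**

1. Harvest the early workers.
2. Until this step has used mass $1/9$ or no covered pair is live, take a live covered pair $(n,m)$ maximizing $\min\{\sigma_n,d_m\}$. Serve $n$ at rate $F$ and $m$ at rate $R$ simultaneously, in mass proportion $\frac1{\sigma_n}:\frac1{2d_m}$.
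3. Let $S$ be the positive surplus generated so far, without subtracting deficits. Run Spend(late workers, $R$, $S$).
4. Harvest the late workers in $\mathcal N^+$.
5. Let $S'$ be the positive surplus generated so far. Run Spend(all workers, $F$, $S'$).

The eight passes and step 2 each use mass at most $1/9$. The total deficit is at most $S/2+S/4+S'/4\le S'$, so the algorithm is valid.

## IV. Performance Analysis

Lemma 1 limits what any dispatcher can extract from one hidden battery. We apply it twice for the randomized lower bound. Lemmas 2 and 3 support the upper bounds.

**Preliminaries:** For the upper bounds, fix an optimum $(x_n,f_n)$ of (1), and let $S^*=\sum_nx_ns_n(f_n)^+$. Feasibility gives $\sum_nx_ns_n(f_n)^-\le S^*$. The *total* of a function of a worker's rate is its integral over the mass that worker serves.

**Lemma 1.** *Let $q,r>1$ and $\kappa>0$, and let the functions $y,c\ge0$ satisfy*

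$$y(f)\le q^ic(f)+r^{-i-1}f\qquad\text{for all } f\in[1,F]\text{ and }i=0,\dots,K-1. \tag{3}$$

*Fix a dispatcher, its random choices, and all batteries but one. Let $W_i$ be the remaining worker's total of $y$ when its battery is $\kappa(qr)^i$. Let $C$ be its total of $c$ when its battery is infinite. Then*

$$\sum_{i=0}^{K-1}\frac{W_i}{\kappa q^i}\le\frac q{q-1}\Big(\frac C\kappa+\frac Kr\Big).$$

*Proof.* See Appendix A. □

**Lemma 2.** *Suppose worker $n$ enters a sweep unused. On $[\alpha_n,\beta_n]$, let $y_n$ be concave and nondecreasing, and let $c_n$ be nonincreasing. Let $Y$ be the gain of the sweep and $Y_n$ the part due to $n$. If $f\in[\alpha_n,\beta_n]$ and $0\le xf\le b_n$, then*

$$x\,y_n(f)\le K_n\,x\,c_n(f)\,Y+rY_n.$$

*Proof.* See Appendix B. □

**Lemma 3.** *In Algorithm 3, let $\mathcal A$ consist of the early workers and the late workers exhausted in step 2. Then*

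$$\sum_{n\in\mathcal A}x_ns_n(f_n)^+\le11RS,\qquad S^*\le11RS'.$$

*Proof.* See Appendix C. □

**Theorem 1.** *In the model of Section II, as $F\to\infty$:*

*(i) every valid randomized dispatcher has ratio at least $(\frac12-o(1))L^2$, even with two workers whose profits do not depend on the frame rate;*

*(ii) Algorithm 2 has ratio at most $(\frac12+o(1))L^2$ for any number of workers.*

*Proof.* See Appendix D, which uses Lemmas 1 and 2. □

**Theorem 2.** *In the model of Section II, with no bound on the number of workers:*

*(i) for every $F\ge1$, every valid deterministic dispatcher has ratio at least $(\sqrt F+1)/2$, even if profits do not depend on the frame rate;*

*(ii) for $F\ge16$, Algorithm 3 has ratio at most $161\sqrt F$.*

*Proof.* See Appendix E, which uses Lemma 3. □

At the 30 frames per second used in [1], no valid deterministic dispatcher can thus promise 31% of the optimum. This is a worst-case statement, and its proof uses many workers with widely separated profits.

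**Effect of the guarantee:** Suppose the guarantee is dropped. Sweep all workers on $[1,F]$ with gain $p_n$, cost 1, step $r=L/\ln L$ and $K_n=\lceil\log_rF\rceil$. Summing Lemma 2 over $n$ gives the deterministic ratio $\lceil\log_rF\rceil+r=(1+o(1))L$. Both lower bounds therefore depend on the guarantee.

**Relation to the task model of [1]:** Both lower-bound proofs use only that each worker serves at most unit mass per unit time. They remain valid if every worker supports just one task and has that task's stream to itself. Their worker-specific curves then become task-specific curves as in [1], with constant revenue $G_m=p_m$, accuracy $A^{min}+s_m$ and zero energy price. The hidden batteries and the option to decline are our additions.

**Payments:** Profit in [1] is revenue minus an energy payment, and need not be monotone. Suppose revenue is concave and nondecreasing, and payments never exceed a fraction $1-\gamma$ of it. Running our algorithms on revenue then loses at most a further factor $1/\gamma$, and needs no estimate of the payments. Some restriction of this kind is necessary.

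**Proposition 1.** *If profits are only required to be concave and nonnegative, then no valid randomized dispatcher has a finite ratio, even for two workers and $F=2$.*

*Proof.* See Appendix F, which uses Lemma 1. □

## V. Related Work

### A. Dispatch with Changing Availability

Our setting derives from Chen et al. [1]. Volatile [3], mortal [4] and sleeping [5] bandits address learning when arms disappear, and mortal bandits include arms with a budget of pulls. These works do not give competitive ratios for the joint choice of rates and workers under hidden batteries and an accuracy guarantee.

### B. Hidden Budgets and Horizons

Mehta and Panigrahi [7] proposed Adwords with unknown budgets. Udwani [6] showed that deterministic algorithms cannot secure more than half of the optimum, while a randomized algorithm secures 0.522 of it for small bids. As in his lower bound, we choose budgets after simulating the deterministic algorithm. Constant-factor guarantees are also known for a knapsack of unknown capacity [9] and, up to an additive term, for an unknown shared supply [10].

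The closest quantitative work is that of Balseiro, Kroer and Kumar [8]. For a horizon known within a factor $\tau$, they obtain asymptotic ratio $1+\ln\tau$ and a lower bound $\tilde\Omega(\ln\tau)$. One worker without a guarantee is essentially their problem with identical requests, with the battery acting as the horizon. Lemma 1 follows the same principle that one run must serve many scales, and we claim no novelty for that single-worker phenomenon.

Our contributions are the multiplication of two such losses, its sharp constant, and the tight polynomial bound for deterministic dispatch.

### C. Average Constraints

Mannor, Tsitsiklis and Yu [11] showed that the best constrained reward in hindsight is generally unattainable against an adversary. Bhawalkar et al. [12] study allocation under average-value constraints. The online difficulty in those models comes from unknown future requests. Here all requests are identical and known.

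Our algorithms also use two standard ideas: geometric classification of scales, and random role assignment as in the elementary approximation for maximum directed cut.

## VI. Conclusion

Near-optimal profit under an accuracy guarantee is unattainable in the worst case when dispatch drains hidden batteries. For divisible subtasks and concave nondecreasing curves, the optimal ratio is $(\frac12+o(1))(\ln F/\ln\ln F)^2$ with randomization and $\Theta(\sqrt F)$ without it. We have not determined the deterministic constant, or the ratios when all workers share one task's revenue function and product-form accuracy.

## Appendix

### A. Proof of Lemma 1

Put $e_i=\kappa(qr)^i$ and $e_{-1}=0$. In the run with an infinite battery, let block $i$ be the service during which the worker's cumulative energy lies in $(e_{i-1},e_i]$. Let $Y_i$ and $C_i$ be the totals of $y$ and $c$ in this block. Integrating (3) gives

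$$Y_i\le q^iC_i+r^{-i-1}e_i=q^i(C_i+\kappa/r).$$

The run with battery $e_i$ agrees with the infinite run until the worker is exhausted. Hence $W_i=\sum_{l\le i}Y_l$, and

$$\sum_iq^{-i}W_i\le\frac q{q-1}\sum_lq^{-l}Y_l\le\frac q{q-1}\Big(C+\frac{\kappa K}r\Big).\qquad\square$$

### B. Proof of Lemma 2

We first record an inequality that is also used later. Let $y\ge0$ be concave and nondecreasing on $[\alpha,\beta]$. If $f,h\in[\alpha,\beta]$ and $h\ge\min\{2\alpha,\beta\}$, then

$$\frac{y(f)}f\le\max\Big\{2,\frac hf\Big\}\,\frac{y(h)}h. \tag{4}$$

For $h\ge f$ this follows from monotonicity. For $h<f$ we have $h\ge2\alpha$, and concavity gives $y(h)\ge\frac{h-\alpha}{f-\alpha}\,y(f)\ge\frac h{2f}\,y(f)$.

Now let $k\ge1$ be the least index with $h_{n,k}\ge f$. Then $k\le K_n$ and $h_{n,k}\le rf$.

If $n$ is exhausted during one of its first $k$ offers, its whole battery was spent at rates at most $rf$. By (4), $Y_n\ge b_ny_n(f)/(rf)\ge xy_n(f)/r$.

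Otherwise $n$ is live throughout its $k$-th offer. During that offer the sweep spends cost $1/K_n$, with gain per unit cost at least $y_n(f)/c_n(f)$. Hence $y_n(f)\le K_nc_n(f)Y$. □

### C. Proof of Lemma 3

For a late worker, $s_n(2R)<0$ and $s_n(2R)-s_n(R)\le d_n$. Concavity therefore gives

$$s_n(f)\le fd_n/R\qquad\text{for all }f. \tag{5}$$

Consider the end of step 2 or of step 4. Let $\Gamma_n$ be worker $n$'s total of $|s_n|$ up to that time. Then $\sum_n\Gamma_n$ is at most $2S$ or $2S'$, respectively. Fix $n$ with $s_n(f_n)>0$.

*Case $f_n\le R$.* Here $n$ is early. If it survives the second pass of step 1, then $s_n(f_n)\le9S$ by (2). Otherwise its whole battery $b_n\ge x_n$ was spent at rate $4R$, so $x_ns_n(f_n)\le4R\Gamma_n$.

*Case $f_n>R$.* By (4) on $[g_n,F]$, each unit of energy spent at rate $h_n$ or $F$ adds at least $s_n(f_n)/(Rf_n)$ to $\Gamma_n$. The only other rate used is $R$, for late workers. There a unit of energy adds $d_n/R\ge s_n(f_n)/f_n$, by (5). So if $n$ is exhausted, then $x_ns_n(f_n)\le R\Gamma_n$. If $n$ instead survives the third pass of its harvest, (2) bounds $s_n(f_n)$ by $9S$ for early $n$ and by $9S'$ for late $n$.

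Sum over $\mathcal A$ at the end of step 2. Since $\sum_nx_n\le1$ and $R\ge4$, the result is at most $9S+8RS\le11RS$. Summing over all workers at the end of step 4 gives $S^*\le11RS'$ in the same way. □

### D. Proof of Theorem 1

**(i) The instance.** In this part, let

$$q=\ln\ln F,\quad r=\ln F,\quad K_1=\lfloor\log_{qr}F\rfloor+1,\quad K_2=\lfloor\log_{r^2}F\rfloor+1,\quad \eta=q^{-K_1-K_2}.$$

Thus $K_1\sim L$ and $K_2\sim L/2$.

- Worker 1 has $p_1\equiv0$, and $s_1((qr)^k)=\eta q^k$ for $0\le k<K_1$.
- Worker 2 has $p_2\equiv1$, and $s_2(r^{2k})=-q^{-k}$ for $0\le k<K_2$.

Each surplus curve is linear between these breakpoints and constant after the last. The successive slopes are positive multiples of $r^{-k}$ and of $(qr^2)^{-k}$, respectively. Both curves are therefore concave and nondecreasing.

Condition (3) holds for $(y,c)=(s_1/\eta,1)$ with parameters $(q,r,K_1)$. It also holds for $(y,c)=(1,-s_2)$ with parameters $(q,r^2,K_2)$. Indeed, at breakpoint $k$ the first term of (3) suffices when $k\le i$, and the second suffices when $k>i$. Both sides are affine between breakpoints, and only the right side grows after the last one.

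**The offline profit.** For $0\le i<K_1$ and $0\le j<K_2$, consider

$$b^{ij}=\big((qr)^i,\ \eta q^i(qr^2)^j\big).$$

Give worker 1 mass $1-1/q$ at rate $(qr)^i$. Give worker 2 mass $(1-1/q)\eta q^{i+j}\le1/q$ at rate $r^{2j}$. This respects the batteries and has zero total surplus. Hence

$$\mathrm{OPT}(b^{ij})\ge(1-1/q)\,\eta q^{i+j}.$$

**The online profit.** Let $P_{ij}$ be the dispatcher's profit on $b^{ij}$. On the batteries $((qr)^i,\infty)$, let $S_i$ be worker 1's surplus and $\Delta_i$ worker 2's deficit. Validity gives $\mathbb E\Delta_i\le\mathbb ES_i$.

Apply Lemma 1 to worker 1, with $\kappa=1$ and $b_2=\infty$. This worker serves mass at most 1, so

$$\sum_i\frac{S_i}{\eta q^i}\le\frac q{q-1}\Big(1+\frac{K_1}r\Big).$$

For each $i$, apply Lemma 1 to worker 2, with $\kappa=\eta q^i$ and $b_1=(qr)^i$:

$$\sum_j\frac{P_{ij}}{\eta q^{i+j}}\le\frac q{q-1}\Big(\frac{\Delta_i}{\eta q^i}+\frac{K_2}{r^2}\Big).$$

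Take expectations and sum over $i$. For a $\rho$-competitive dispatcher,

$$\frac{K_1K_2(1-1/q)}\rho\le\Big(\frac q{q-1}\Big)^2\Big(1+\frac{K_1}r\Big)+\frac q{q-1}\cdot\frac{K_1K_2}{r^2}=1+o(1).$$

Thus $\rho\ge(\frac12-o(1))L^2$.

**(ii)** We return to the parameters of Section III-B. They satisfy $H\sim L$, $r/D\to0$ and $\delta D\to\infty$.

Split the workers into $O^+=\{n:s_n(f_n)\ge0\}$ and its complement $O^-$. Let $\mathrm{OPT}^+$ and $\mathrm{OPT}^-$ be their offline profits. A worker in $O^+$ lies in $\mathcal N^+$ and has $f_n\in[g_n,F]$. A worker in $O^-$ lies in $\mathcal N^-$ and has $f_n\in[1,g_n]$.

If the sweep of step 1 is run, summing Lemma 2 over $O^+$ gives $\mathrm{OPT}^+\le(H+r)P$.

Now condition on the other branch. We may assume $S^*>0$, since otherwise $\mathrm{OPT}^-=0$. Define

$$X=\frac1{S^*}\sum_{\substack{n\in O^+\\ \text{supplier}}}\frac{x_ns_n(f_n)}{K_n^+},\qquad Z=\sum_{\substack{n\in O^-\\ \text{consumer}}}\frac{x_np_n(f_n)}{K_n^-}.$$

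These variables depend on the roles of disjoint sets of workers, so they are independent. Moreover, $\mathbb EX=1/H$, $\mathbb EZ=2\,\mathrm{OPT}^-/H$ and $X\le1/D$.

Each worker takes part in at most one sweep, so Lemma 2 applies in steps 3 and 4. Divide its inequality by $K_n^\pm\ge D$ and sum. This gives

$$XS^*\le S\Big(\frac1{1-\delta}+\frac rD\Big),\qquad\text{and, if }S>0,\qquad Z\le P\Big(\frac1\delta+\frac{S^*}S+\frac{r^2}D\Big).$$

If $S=0$, then $X=0$. In all cases, therefore,

$$XZ\le P\Big(\frac1{\delta D}+\frac1{1-\delta}+\frac rD+\frac{r^2}{D^2}\Big)=(1+o(1))P.$$

Taking expectations and combining the two branches yields

$$\mathbb EP\ge\frac\delta{H+r}\,\mathrm{OPT}^++\frac{2-o(1)}{L^2}\,\mathrm{OPT}^-.$$

The first coefficient is asymptotic to $L^{-3/2}$, so it exceeds the second for large $F$. All error terms depend only on $F$. □

### E. Proof of Theorem 2

**(i) The instance.** Let $R=\sqrt F$, and suppose a valid deterministic dispatcher has finite ratio $\rho\ge1$. Take an integer $M\ge\rho(R+2)$. The workers $j=0,\dots,M+1$ have

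$$p_j\equiv M^j,\qquad s_j(f)=M^j(f/R-1).$$

If worker $j$ uses energy $E_j$, the total surplus is $\frac1R\sum_jM^jE_j$ minus the profit. The guarantee is thus equivalent to

$$\text{profit}\le\frac1R\sum_jM^jE_j. \tag{6}$$

**A reference run.** Run the dispatcher with all batteries infinite, and let $E_j(t)$ be the energy used by time $t$. Inequality (6) holds at every time $t$, because the batteries $b_j=E_j(t)$ reproduce the run up to $t$ and allow no further service.

Define $U_k(t)=\sum_{j>k}M^jE_j(t)$. With infinite batteries, the last worker at rate $R$ shows that $\mathrm{OPT}\ge M^{M+1}$. The dispatcher earns at most $U_M(1)+2M^M$. Hence $U_M(1)\ge M^{M+1}/\rho-2M^M\ge RM^M$.

It follows that for $0\le k\le M$ there is a first time $t_k$ with $U_k(t_k)=RM^k$. Since $U_{k-1}\ge U_k$, these times are nondecreasing in $k$. Choose $k\in\{1,\dots,M\}$ with $t_k-t_{k-1}\le1/M$, and set

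$$b_j=E_j(t_k)\ \text{ for }j>k,\qquad b_j=\infty\ \text{ for }j\le k.$$

**The online profit.** The run on $b$ agrees with the reference run up to $t_k$. At that time, $\sum_jM^jE_j$ has three parts.

- Workers above $k$ contribute $RM^k$.
- Worker $k$ contributes at most $U_{k-1}(t_{k-1})+M^kF/M=(R+F)M^{k-1}$.
- Workers below $k$ contribute at most $2FM^{k-1}$.

By (6), the profit up to $t_k$ is at most $M^k+(1+3R)M^{k-1}$. Afterwards only workers $j\le k$ can serve, and they earn at most $M^k+2M^{k-1}$. Therefore

$$P\le M^k\big(2+(3R+3)/M\big).$$

**The offline profit.** We have $\sum_{j>k}b_j\le R/M$. Put $\theta=1/(1+R/M)$. Give worker $k$ mass $\theta$ at rate $F$, and each $j>k$ mass $\theta b_j$ at rate 1. The total mass is at most 1, and both sides of (6) equal $\theta(R+1)M^k$. Thus

$$\rho\ge\frac{\theta(R+1)}{2+(3R+3)/M}.$$

Letting $M\to\infty$ gives $\rho\ge(R+1)/2$.

**(ii)** Let $P_n$ be the profit that Algorithm 3 earns from worker $n$. We bound the offline profit of three groups of workers, using $R\ge4$ and $\sum_nx_n\le1$ throughout.

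**Group 1: $f_n>R$.** All rates used lie in $[R,F]$. If $n$ ends exhausted, (4) on $[1,F]$ gives $x_np_n(f_n)\le RP_n$. Otherwise, (2) for step 5 gives $p_n(f_n)\le(9+4\sigma_n^-/S')P$. By Lemma 3,

$$\sum_nx_n\sigma_n^-\le S^*\le11RS'.$$

If $S'=0$, this shows that every worker with $x_n>0$ takes part in step 5 with cost 9. In either case the group contributes at most $(R+9+44R)P\le48RP$.

**Group 2: $f_n\le R$ and $n$ early.** If $n$ survives the first pass of step 1, then $p_n(f_n)\le9P$. Otherwise its whole battery was spent at rate $4R$, and $x_np_n(f_n)\le4RP_n$. The group contributes at most $7RP$.

**Group 3: $f_n\le R$ and $n$ late.** Here $p_n(f_n)\le\pi_n$ and $s_n(f_n)^-\ge d_n$.

For any late worker $n$, let $\hat P_n$ be $P_n$ plus the profit its partners earn while $n$ is the first member of the pair in step 2. Then $\sum_n\hat P_n\le2P$. We claim that

$$\text{in steps 2 and 3, each unit of }n\text{'s energy adds at least }\pi_n/(2R)\text{ to }\hat P_n. \tag{7}$$

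At rate $R$, a unit of energy earns $\pi_n/R$. At rate $F$, it lets the partner $m$ earn $\sigma_n\pi_m/(2d_mF)$. This is at least $\pi_n/(2R)$ because the pair is covered, which proves (7).

By (7), the members of Group 3 exhausted by the end of step 3 contribute at most $\sum_n2R\hat P_n\le4RP$. By (2) for step 3, every other member $m$ satisfies

$$\pi_mS\le(9S+4d_m)P, \tag{8}$$

which is trivial if $S=0$. Those with $d_m\le14S$ therefore contribute at most $65P$.

The remaining members are live after step 3 and have $d_m>14S$. If there are any, let $m^*$ maximize $\pi_m/d_m$ among them, and call this maximum $v$. They contribute at most $v\sum x_md_m\le vS^*$, and (8) gives $vS\le5P$.

Let $\mathcal C$ be the set of late workers $n$ that are live after step 2 and have $s_n(f_n)>0$ and $\sigma_n>14S$. Lemma 3 gives

$$S^*\le(11R+14)S+\sum_{n\in\mathcal C}x_n\sigma_n. \tag{9}$$

For $n\in\mathcal C$, the pair $(n,m^*)$ is not covered. To see this, note that a pair $(n',m')$ generates positive surplus per unit mass equal to

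$$\Big(\frac1{\sigma_{n'}}+\frac1{2d_{m'}}\Big)^{-1}\ge\frac23\min\{\sigma_{n'},d_{m'}\}.$$

If $(n,m^*)$ were covered, it would be available throughout step 2, which would then use its full mass $1/9$. The greedy choice of pairs would give $S\ge\frac2{27}\min\{\sigma_n,d_{m^*}\}>\frac{28}{27}S$, a contradiction. Hence

$$v\sigma_n<R\pi_n\qquad\text{for all }n\in\mathcal C. \tag{10}$$

Each $n\in\mathcal C$ has $f_n\ge g_n>2R$, so $R\le h_n\le2f_n$. If $n$ survives the first pass of step 4, then $\pi_n\le9P$ by (2). Otherwise all its energy was spent in steps 2 and 3 or at rate $h_n$. By (7) and the bounds on $h_n$, each unit added at least $\pi_n/(2f_n)$ to $\hat P_n$. Thus $x_n\pi_n\le2\hat P_n$. Together these cases give

$$\sum_{n\in\mathcal C}x_n\pi_n\le13P.$$

With (9) and (10), this yields $vS^*\le(68R+70)P$. Group 3 therefore contributes at most $(72R+135)P\le106RP$.

Adding the three groups gives $\mathrm{OPT}\le161RP$. □

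### F. Proof of Proposition 1

Fix an integer $K\ge2$, and let $\kappa=(2K)^{-K}$. Worker 1 has $p_1\equiv0$, $s_1\equiv\kappa$ and an infinite battery. Worker 2 has $p_2(f)=2-f$, a constant revenue minus a linear payment. Its deficit $-s_2$ linearly interpolates the points

$$\big(2-K^{-k},\,(2K)^{-k}\big)\ \text{ for }0\le k<K,\qquad\text{and}\qquad(2,0).$$

These lie on the convex decreasing curve $(2-f)^{1+\log_K2}$, so $s_2$ is concave and increasing. Checking the breakpoints as in Appendix D verifies (3) for $(y,c)=(p_2,-s_2)$, $q=2$ and $r=K$.

Let $b_2=\kappa(2K)^j$ with $0\le j<K$. Give mass $1/2$ to worker 1, and mass $b_2/2$ to worker 2 at breakpoint $j$. This is feasible and earns $\kappa2^j/2$.

Validity bounds worker 2's expected deficit by $\kappa$. Lemma 1 then gives $\sum_j\mathbb EW_j/(\kappa2^j)\le4$. Hence $\rho\ge K/8$, and $K$ is arbitrary. □
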